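\documentclass[a4paper,12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{example}[thm]{Example}
\newtheorem{assumption}[thm]{Assumption}

\newcommand*{\Ev}{\mathbb{E}}
\newcommand*{\Pv}{\mathbb{P}}
\newcommand*{\ind}{\mathbf{1}}

\begin{document}

\title[Proportional selection and the $3/2$ law]{Proportional selection in a priority queue of variable length and the $3/2$ law of human dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The waiting time exponent $3/2$ of human correspondence is usually explained by a critically loaded list from which the task of highest priority is always executed. We replace this rule by the proportional protocol that Komj\'athy, Simon and V\'ag\'o studied on lists of two tasks. The numbers of arrivals are i.i.d.\ with finite positive variance, and the priorities are i.i.d.\ in $(0,1]$. For every priority distribution we find the order of the stationary waiting time as the load tends to $1$, and express it through the two-task model. The waiting time has a finite limit if and only if an explicit integral converges, and then $3/2$ is the only exponent the limit can have. If the priorities are $\gamma$-th powers of uniform variables, the threshold is $\gamma=2$. For $\gamma>2$ we prove that the limit has tail $\Pv(\tau>k)\sim Ck^{-1/2}$, and that $\Pv(\tau=k)\sim\frac C2k^{-3/2}$ for Poisson arrivals. For $\gamma\le2$ the waiting time diverges and we find its scaling limit. For $1<\gamma\le 2$ both the scale and the limit law differ from the classical heavy traffic ones.
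\end{abstract}

\maketitle

\section{Introduction}

The time that people take to answer a letter or an e-mail is often heavy tailed. Barab\'asi \cite{Bar} explained this by a todo list from which tasks are chosen according to their priorities, and two universality classes came out of this idea \cite{VO}. If the list has fixed length and the task of highest priority is nearly always executed, the probability of waiting $k$ steps decays like $1/k$ up to a cutoff. V\'azquez \cite{Vaz} proved this for two tasks. If the length is free and tasks arrive as fast as they can be executed, the model is a critical version of Cobham's queue \cite{Cob}, and the decay is $k^{-3/2}$ \cite{GL,MKK}. This second exponent was reported for the letters of Darwin and Einstein \cite{OB}.

These results use only the order of the priorities. Komj\'athy, Simon and V\'ag\'o \cite{KSV} examined whether heavy tails survive when a higher priority merely makes a task more likely to be chosen. Their main example selects tasks in proportion to their priorities. They treated lists of two tasks, and wrote the stationary density of the priorities as an operator series, whose convergence they could guarantee in part of the parameter range.

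In this paper we settle this question for proportional selection in the second class, where the list has variable length. There is a sharp threshold. On one side of it the waiting time stays finite at the critical load, and no exponent other than $3/2$ can occur. On the other side the waiting time of a typical task tends to infinity. The threshold can be read off from the two-task model of \cite{KSV}.

\textbf{The model} is the following. Let $R$ be a probability distribution on $(0,1]$. Let $\xi$ be a non-negative integer valued random variable with
\[
\Ev\xi=1,\qquad \operatorname{Var}\xi=\sigma^2\in(0,\infty),
\]
and let $0<\rho<1$ be the \emph{load}. These assumptions are in force throughout. Each time step has two parts:
\begin{itemize}
\item If the list is not empty and its priorities are $x_1,\dots,x_L$, then one task is executed, task $i$ with probability $x_i/(x_1+\dots+x_L)$.
\item Then a number of \emph{candidates} appear, given by an independent copy of $\xi$. Each is admitted to the list independently with probability $\rho$, and receives an independent priority with distribution $R$.
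\end{itemize}
If $\xi$ is Poisson, then the number of arrivals per step is Poisson with mean $\rho$. A task admitted in step $i$ and executed in step $j$ has waiting time $j-i$. We write $\tau_\rho$ for the waiting time of a typical task at stationarity, so that its distribution is the long run empirical distribution of the waiting times.

Let $X$ have distribution $R$ and, given $X$, let $T$ be exponential with rate $X$. Put
\begin{equation}\label{qu}
q(z)=\int\frac{y}{y+z}\,dR(y)=\Ev e^{-zT},\qquad u(s)=1-q(s).
\end{equation}
Thus $u(s)$ is the probability that a task of priority $s$ is chosen in a contest with one new task. Our results are expressed through
\begin{equation}\label{Bb}
B(\rho)=\frac1{2\pi}\int_{\mathbb R}\Big|\frac{\rho q(i\omega)}{1-\rho q(i\omega)}\Big|^2d\omega,
\qquad
b(\rho)=\int_0^1\frac{ds}{(1-\rho+u(s))^2}.
\end{equation}
We will see that these two quantities have the same order as $\rho\uparrow1$. The results fall into two groups.

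\subsection{Arbitrary priority distributions}
For every $R$ the waiting time $\tau_\rho$ is of exact order $b(\rho)$ as $\rho\uparrow1$ (Theorem \ref{order}). In particular it has a finite limit $\tau_1$ in distribution if and only if
\begin{equation}\label{test}
\int_0^1\frac{ds}{u(s)^2}<\infty .
\end{equation}
Otherwise it tends to infinity in probability. The length of the list does not depend on $R$ and diverges in both cases. If \eqref{test} holds and $\Pv(\tau_1=k)=k^{-\alpha+o(1)}$, then necessarily $\alpha=3/2$ (Theorem \ref{rigid}). So the exponent cannot be tuned by the choice of priorities.

The queue is tied by an exact identity to the two-task model of \cite{KSV}, in which proportional selection is used with probability $p=\rho/(2-\rho)$ (Theorem \ref{dual}). The expected waiting time at priority $x$ in the queue is an affine function of the stationary density of the old task in the two-task model, taken with respect to $R$. Moreover, \eqref{test} holds exactly when the mean priority of the old task is $O(1-p)$. The proof also gives a closed formula for this density for all $0<p<1$.

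\subsection{Regularly varying priority distributions}
We obtain precise limit laws under the following condition.

\begin{assumption}\label{RV}
The function $u$ is regularly varying at $0$ with index $\beta\in(0,1]$.
\end{assumption}

If $\beta<1/2$, then
\[
\Pv(\tau_\rho>k)\sim C_\beta\,\sigma k^{-1/2}\qquad\text{as }k\to\infty\text{ and }k(1-\rho)^2\to0,
\]
where $C_\beta$ depends only on $\beta$. For Poisson arrivals we also have $\Pv(\tau_\rho=k)\sim\frac12C_\beta k^{-3/2}$ (Theorem \ref{tail}). If $\beta>1/2$, or if $\beta=1/2$ and \eqref{test} fails, then
\[
\frac{\tau_\rho}{\sigma^2B(\rho)}\Rightarrow Z_\beta T\qquad\text{as }\rho\uparrow1,
\]
where $Z_\beta$ is independent of $T$ and its law depends only on $\beta$ (Theorem \ref{heavy}). This law is exponential only for $\beta=1$. For $\beta=1/2$ it is a gamma law of shape $2$.

\begin{example}\label{ex}
Let $R(x)=x^{1/\gamma}$ with $\gamma>0$. Equivalently, tasks have uniform priorities and are selected in proportion to the $\gamma$-th power of the priority. As $\rho\uparrow1$ we have the following picture.
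\[
\renewcommand{\arraystretch}{1.35}
\begin{array}{c|c|c|c}
 &\text{order of }\tau_\rho&\text{limit law}&\text{exponent of the limit}\\ \hline
\gamma<1&(1-\rho)^{-1}&Z_1T&1+1/\gamma\\
\gamma=1&\big((1-\rho)\ln\frac1{1-\rho}\big)^{-1}&Z_1T&2\\
1<\gamma<2&(1-\rho)^{\gamma-2}&Z_{1/\gamma}T&1+1/\gamma\\
\gamma=2&\ln\frac1{1-\rho}&Z_{1/2}T&3/2\\
\gamma>2&1&\tau_1&3/2
\end{array}
\]
Here exponent $\alpha$ means that the tail at $k$ is asymptotic to a positive multiple of $k^{1-\alpha}$.
\end{example}

Barab\'asi \cite{Bar} introduced this rule for lists of fixed length, and derived the exponent $1+1/\gamma$ heuristically. In the queue of variable length his value describes the rescaled limit up to $\gamma=2$. Beyond that point the exponent stays at $3/2$.

\subsection{Related work}
In queueing theory proportional selection is known as service with relative priorities. For equal priorities Kingman \cite{Kin} showed that $1-\rho$ times the waiting time converges to a product of two exponential variables. Izagirre, Verloop and Ayesta \cite{IVA} proved this for each of finitely many priority classes, allowing class dependent service times, which we do not treat. This behavior corresponds to our case $\beta=1$. Linear equations for mean delays with a kernel of the form $y/(x+y)$ go back to Fayolle, Mitrani and Iasnogorodski \cite{FMI}.

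We turn the queue into a branching process by a time change, as Grishechkin \cite{Gri} did for processor sharing, and we use Kallenberg's backward tree \cite{Kal}. For Poisson $\xi$ the branching process is a Hawkes cluster, and there the index $1/2$ is known to be special. Br\'emaud and Massouli\'e \cite{BM} constructed critical Hawkes processes for power tails of index below $1/2$, and Kirchner \cite{Kir} discussed their backward tree. The mere finiteness of $\tau_1$ in that case is a counterpart of their results. For indices above $1/2$, equations of the type \eqref{ric} below appear in the limit theory of nearly critical Hawkes processes \cite{JR,ER}. None of these results is used in our proofs.

\medskip
We write $\hat f$ for the Laplace transform of $f$, $*$ for convolution on $(0,\infty)$, and $\|\cdot\|$ for the norm of $L^2(0,\infty)$. Integrals in a time variable without limits are over $(0,\infty)$. Constants $c,C$ are positive and never depend on $\rho$.

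\section{Probabilistic interpretation of the waiting time}\label{sec2}

\subsection{The tree of a cycle}
Call a step \emph{idle} if it starts with an empty list. The idle steps cut the process into i.i.d.\ cycles, each starting with an idle step. A cycle is a Galton--Watson tree. Its root is the idle step, its other vertices are the tasks, and the children of a vertex are the tasks admitted in the step belonging to that vertex. The mean number of vertices is $1/(1-\rho)$.

Give each task $v$ an exponential clock $T_v$ whose rate is its priority. Let $S_v=0$ for the root, and $S_v=S_w+T_v$ if $w$ is the parent of $v$. By lack of memory, executing the tasks in increasing order of $S_v$ realizes the proportional protocol. The waiting time of $v$ is then
\begin{equation}\label{wait}
1+\#\{v':S_w<S_{v'}<S_v\}.
\end{equation}
The clocks are i.i.d.\ copies of $T$. Put
\[
G(t)=\Pv(T>t)=\Ev e^{-Xt},\quad g=-G',\quad m=\sum_{i\ge1}\rho^ig^{*i},\quad M(t)=\int_0^tm .
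\]
The \emph{branch} of a candidate is empty if the candidate is not admitted. Otherwise it is the set of times $S_v$ of the task and of all its descendants. A branch started at time $0$ has intensity $m$.

Let $\varphi$ be the generating function of $\xi$, and let $\eta$ have generating function $\varphi'$, so that $\Ev\eta=\sigma^2$. Take, independently, a renewal sequence $0=A_0<A_1<\cdots$ with step density $g$, a variable $N$ with $\Pv(N\ge j)=\rho^j$, and copies $\eta_0,\eta_1,\dots$ of $\eta$. For $0\le j\le N$ start $\eta_j$ independent branches at time $-A_j$. Let $\Lambda(t)$ be the total number of their points in $(0,t]$. Define $\Lambda^*(t)$ in the same way, but with $\eta_0$ replaced by a copy of $\xi$.

\begin{lemma}\label{tree}
The priority and the waiting time of a typical task are distributed as $(X,1+\Lambda(T))$, where $(X,T)$ is independent of $\Lambda$. Moreover, summing over all vertices of a cycle, including the root,
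\begin{equation}\label{palm}
\Pv(\Lambda^*(t)=k)=(1-\rho)\,\Ev\sum_v\ind\big\{\#\{v':S_v<S_{v'}\le S_v+t\}=k\big\}.
\end{equation}
\end{lemma}

\begin{proof}
Consider the expectation of a sum over the vertices $v$ of generation $j$. Each ancestor of $v$ has $i+1$ candidates with probability $\Pv(\xi=i+1)$. There are $i+1$ choices for the candidate leading to $v$, and it is admitted with probability $\rho$. Since $(i+1)\Pv(\xi=i+1)=\Pv(\eta=i)$, the expectation equals $\rho^j$ times an expectation in which each of the $j$ ancestors carries an independent number $\eta$ of further branches. Putting the origin of time at $S_v$ and summing over $j$ gives \eqref{palm}.

For the first claim, take $v$ in generation $j+1$ and put the origin at its parent. Neither the ancestors nor the descendants of $v$ are counted in \eqref{wait}. By the law of large numbers for cycles we must divide by the mean number $\rho/(1-\rho)$ of tasks in a cycle. This turns the weight $\rho^{j+1}$ into $\Pv(N=j)$.
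\end{proof}

The definitions of $m$, $\Lambda$ and $\Lambda^*$ make sense for $\rho=1$, with $N=\infty$. If all admissions, and the trials defining $N$, are decided by comparing independent uniform variables with $\rho$, then $\Lambda(t)$ and $\Lambda^*(t)$ increase to their values at $\rho=1$ as $\rho\uparrow1$. Hence $\tau_\rho$ increases in distribution to a possibly infinite limit $\tau_1$, which is $1+\Lambda(T)$ at $\rho=1$.

Directly from the construction, for $\rho\le1$,
\begin{equation}\label{mean}
\Ev\Lambda(t)=\sigma^2H(t),\qquad H(t)=\int_0^th,\qquad h(t)=m(t)+\int m(a)m(a+t)\,da,
\end{equation}
and in the natural coupling
\begin{equation}\label{star}
\Ev|\Lambda(t)-\Lambda^*(t)|\le(1+\sigma^2)M(t)
\end{equation}
whenever $H(t)<\infty$.

\subsection{The renewal density}
From \eqref{qu} we have
\begin{equation}\label{mhat}
1+\hat m(s)=\frac1{1-\rho q(s)}=\frac1{1-\rho+\rho u(s)}.
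\end{equation}
The first part of the next lemma is a classical property of mixtures of exponential distributions.

\begin{lemma}\label{ren}
For $\rho\le1$ the function $m$ is positive, non-increasing and convex, with $m\le1$ and $m(a)\le e^tm(a+t)$. For $\rho<1$ we have $B(\rho)=\|m\|^2$. For $1/2\le\rho\le1$,
\begin{equation}\label{mbound}
tm(t)\le M(t)\le\frac{2e}{1-\rho+u(1/t)}\qquad\text{and}\qquad c\,b(\rho)\le\|m\|^2\le C\,b(\rho).
\end{equation}
\end{lemma}

\begin{proof}
On $L^2(R)$ consider the self-adjoint operator
\[
Qf(x)=xf(x)-\rho\sqrt x\int\sqrt y\,f(y)\,dR(y).
\]
By the Cauchy--Schwarz inequality $0\le Q\le1$. By Duhamel's formula $k(t)=\langle\sqrt x,e^{-tQ}\sqrt x\rangle$ solves $k=g+\rho g*k$, so $m=\rho k$. By the spectral theorem, $m$ is a mixture of the functions $e^{-st}$, $0\le s\le1$, with total mass $\rho\Ev X\le1$. This gives the first claim. The second is Plancherel's identity.

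The first bound in \eqref{mbound} follows from $M(t)\le e\,\hat m(1/t)$ and \eqref{mhat}. Together with $m\le1$ it gives $\|m\|^2\le1+4e^2b(\rho)$. Conversely, Hilbert's inequality gives
\[
\|\hat m\|^2=\iint\frac{m(s)m(t)}{s+t}\,ds\,dt\le\pi\|m\|^2,
\]
so $b(\rho)\le\int_0^1(1+\hat m)^2\le2+2\pi\|m\|^2$. Finally, $b(\rho)\ge4/9$ and $\|m\|\ge\|g\|/2$.
\end{proof}

\subsection{A nonlinear equation}
Let $\psi(y)=\varphi(1-y)-1+y$ and $c_0=\Pv(\xi=0)>0$. The function $\psi$ increases on $[0,1]$, while $\psi(y)/y^2=\int_0^1(1-s)\varphi''(1-sy)\,ds$ is non-increasing. Hence
\begin{equation}\label{psi}
c_0y^2\le\psi(y)\le\tfrac12\sigma^2y^2,\qquad \psi(y)\sim\tfrac12\sigma^2y^2\quad(y\to0).
\end{equation}
Fix $t,\lambda>0$ and put $\mu=1-e^{-\lambda}$. For a branch started at $0$ and $a>0$, let
\[
y(a)=1-\Ev\exp\big(-\lambda\,\#\{\text{points of the branch in }(a-t,a]\}\big).
\]
By Lemma \ref{ren},
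\begin{equation}\label{ybound}
0\le y(a)\le\lambda\int_{(a-t)^+}^am\le\lambda\min\{M(t),\,te^tm(a)\}.
\end{equation}

\begin{lemma}\label{nonlin}
For $\rho\le1$,
\begin{align}
y&=m*\big(\mu\ind_{(0,t)}\varphi(1-y)-\psi(y)\big),\label{volt}\\
\int_0^t\Ev e^{-\lambda\Lambda^*(s)}ds&=\int_0^t\varphi(1-y(a))\,da-\frac1\mu\int\psi(y(a))\,da.\label{key}
\end{align}
\end{lemma}

\begin{proof}
Define $z(a)$ like $y(a)$, but for a whole cycle, including its root. The root lies in $(a-t,a]$ if and only if $a<t$, so
\[
z=1-e^{-\lambda\ind_{(0,t)}}\varphi(1-y)=y-\psi(y)+\mu\ind_{(0,t)}\varphi(1-y).
\]
A non-empty branch is a cycle shifted by a copy of $T$. Hence $y=\rho g*z=\rho g*(z-y)+\rho g*y$. Iterating gives $y=m*(z-y)$, which is \eqref{volt}.

Let $\rho<1$. Then $z$ is integrable and $\int y=\rho\int z$. Since $1-e^{-\lambda k}=\mu\sum_{j=0}^{k-1}e^{-\lambda j}$, we have
\[
z(a)=\mu\,\Ev\sum_{v:\,a-t<S_v\le a}\exp\big(-\lambda\,\#\{v':S_v<S_{v'}\le a\}\big).
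\]
Integrate in $a$, substitute $a=S_v+s$ and use \eqref{palm}. This gives
\[
\mu\int_0^t\Ev e^{-\lambda\Lambda^*(s)}ds=(1-\rho)\int z=\int(z-y),
\]
which is \eqref{key}. The case $\rho=1$ follows by monotone convergence.
\end{proof}

\section{The two-task model and the order of the waiting time}

\subsection{Expected waiting time}
In the model of \cite{KSV} the list holds an old task and a new one. If their priorities are $y$ and $x$, the new task is executed with probability
\[
v(x,y)=p\,\frac x{x+y}+\frac{1-p}2,
\]
and otherwise the old one is executed. The remaining task is the old task of the next step. New priorities have distribution $R$, and $R_1$ denotes the stationary distribution of the priority of the old task.

\begin{thm}\emph{[The queue and the two-task model.]}\label{dual}
Let $0<p<1$ and $\rho=2p/(1+p)$. Then $R_1$ has the density
\begin{equation}\label{closed}
f(x)=\frac{1-\rho}\pi\int_{\mathbb R}\frac x{x^2+\omega^2}\,\frac{d\omega}{|1-\rho q(i\omega)|^2}
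\end{equation}
with respect to $R$. In the queue with load $\rho$,
\begin{equation}\label{dualmean}
\Ev(\tau_\rho\mid X=x)=1+\frac{\sigma^2}2\Big(\frac{f(x)}{1-\rho}-1\Big).
\end{equation}
Furthermore
\begin{equation}\label{oldmean}
\int x\,dR_1(x)=(1-\rho)\Big(\Ev X+\frac{2B(\rho)}\rho\Big).
\end{equation}
\end{thm}

\begin{proof}
Let $K$ be the transition kernel of the old priority when $p=1$. The stationary equation is $R_1=pR_1K+\frac{1-p}2(R_1+R)$, so
\[
R_1=(1-\rho)\sum_{n\ge0}\rho^nRK^n.
\]
This is the geometric representation of \cite[Section 2]{KSV}. Realize the chain with $p=1$ by exponential clocks. The execution times at the two places of the list then form independent renewal sequences $(A_j)$ and $(A_i')$ with step density $g$.

For $n\ge1$, the task left over by the $n$-th execution is the $(j+1)$-st task at the first place if and only if $A_j<A'_{n-j}<A_{j+1}$. Given that this task has priority $x$, the probability of this event is $\Ev(e^{-x(A'_{n-j}-A_j)};A'_{n-j}>A_j)$. Adding the two places and the term $n=0$, we get
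\begin{equation}\label{fh}
\frac{f(x)}{1-\rho}=\sum_{i,j\ge0}\rho^{i+j}\,\Ev e^{-x|A_i'-A_j|}=1+2\hat h(x).
\end{equation}
Inserting $e^{-x|t|}=\frac1\pi\int_{\mathbb R}\frac x{x^2+\omega^2}e^{i\omega t}d\omega$ and summing the two geometric series gives \eqref{closed}. By Lemma \ref{tree} and \eqref{mean}, $\Ev(\tau_\rho\mid X=x)=1+\sigma^2\hat h(x)$, which gives \eqref{dualmean}. Finally,
\[
\int x\hat h(x)\,dR(x)=\int gh=\int m\,(g+g*m)=\|m\|^2/\rho,
\]
and \eqref{oldmean} follows from \eqref{fh}.
\end{proof}

\subsection{Typical waiting time}
Averaging \eqref{dualmean} gives $\Ev\tau_\rho=1+\frac{\sigma^2\rho}{2(1-\rho)}$, whatever $R$ is. A typical task can wait far less than this. From now on $\rho\ge1/2$, and we write $B=B(\rho)$.

\begin{thm}\emph{[Order of the waiting time.]}\label{order}
For every $R$, both $\tau_\rho/B(\rho)$ and its reciprocal are tight for $1/2\le\rho<1$. The same holds with $b$ in place of $B$. If \eqref{test} holds, then $\tau_1<\infty$ almost surely. If it fails, then $\tau_\rho\to\infty$ in probability as $\rho\uparrow1$.
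\end{thm}

\begin{proof}
Since $h\le1+B$, Lemma \ref{tree} and Markov's inequality give
\[
\Pv(\tau_\rho>1+k)\le G(t)+\sigma^2(1+B)t/k\qquad(t,k>0).
\]
As $B$ is bounded away from zero, $\tau_\rho/B$ is tight.

For the other direction, fix $t,\lambda>0$ and put
\[
\delta=\frac1t\int_0^t\Ev e^{-\lambda\Lambda^*(s)}ds,\qquad D=\int\psi(y).
\]
By \eqref{key}, $\mu t\delta=\mu\int_0^t\varphi(1-y)-D$. In particular $D\le\mu t$, so $\|y\|^2\le\mu t/c_0$ by \eqref{psi}. Now integrate \eqref{volt} over $(0,a)$. With $M=0$ on the negative axis, we have $M(a-s)\le M(a)$ for all $s>0$, and $M(a-s)\ge M(a)-t$ for $s<t$. Hence
\[
\int_0^ay\ \ge\ (M(a)-t)\,\mu\int_0^t\varphi(1-y)-M(a)D\ \ge\ \mu t\delta M(a)-\mu t^2 .
\]
Integrate this against the positive measure $-m'(a)\,da$, whose mass is at most $1$. Since $m(\infty)=0$, we obtain
\[
\mu t\delta B-\mu t^2\le\int ym\le\sqrt{B\mu t/c_0},\qquad\text{so}\qquad
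\delta\le\frac tB+\frac1{\sqrt{c_0\mu tB}} .
\]
With probability $c_0$ no branch of $\Lambda^*$ starts at time $0$. Therefore $c_0\Ev e^{-\lambda\Lambda(t)}\le\Ev e^{-\lambda\Lambda^*(t)}\le\delta$. For $1\le k\le B$ choose $\lambda=1/k$ and $t=(k/B)^{1/3}$. Then $\mu\ge1/(2k)$ and $\Pv(T<t)\le t$, whence
\[
\Pv(\tau_\rho\le k)\le\Pv(T<t)+e\,\Ev e^{-\Lambda(t)/k}\le C\,(k/B)^{1/3}.
\]
As $\tau_\rho\ge1$, this shows that $B/\tau_\rho$ is tight. The other claims follow from \eqref{mbound}, because $b(\rho)$ increases to the integral in \eqref{test}.
\end{proof}

By \eqref{oldmean}, the order of $\tau_\rho$ is also that of $(1-p)^{-1}\int x\,dR_1(x)$.

\section{Limit laws in heavy traffic}

In this section Assumption \ref{RV} holds. Identity \eqref{key} describes an average over $s$, and the following lemma removes the averaging.

\begin{lemma}\label{diff}
Let $\Xi_i(r)\ge0$ be non-decreasing in $r>0$, with $\sup_i\Ev\Xi_i(r)<\infty$ for each $r$. Let $\kappa>0$, and suppose that
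\[
\lim_{i\to\infty}\int_0^r\Ev e^{-\theta\Xi_i(s)}ds=r\,\Phi(\theta r^\kappa)\qquad(r,\theta>0).
\]
Then there is a variable $V\ge0$ of finite mean such that $\Xi_i(r)\Rightarrow r^\kappa V$ for each $r$, and
\begin{equation}\label{VPhi}
\Ev e^{-\theta V}=\Phi(\theta)+\kappa\theta\Phi'(\theta),\qquad \Phi(\theta)=\int_0^1\Ev e^{-\theta s^\kappa V}ds.
\end{equation}
\end{lemma}

\begin{proof}
The integrals are concave in $r$, and so is their limit. Hence $\Phi$ is differentiable outside a countable set, and the derivatives in $r$ converge wherever the limit is differentiable. So for fixed $r$ and all but countably many $\theta$,
\[
\Ev e^{-\theta\Xi_i(r)}\to\Phi(\theta r^\kappa)+\kappa\theta r^\kappa\Phi'(\theta r^\kappa).
\]
The bounded means give tightness, so $\Xi_i(r)\Rightarrow r^\kappa V$, and $\Ev V<\infty$ by Fatou's lemma. Bounded convergence gives the second formula in \eqref{VPhi}. It shows that $\Phi$ is smooth, so the first formula holds for all $\theta>0$.
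\end{proof}

\subsection{Scaling away from the threshold}
Let $\ell\to\infty$ along a sequence, put $n=1/u(1/\ell)$, and let $\rho\in[1/2,1]$ depend on $\ell$. We consider two cases. In each we define a function $m_*$ by its Laplace transform, a function $F$ and a process $\Xi_\ell$.
\begin{itemize}
\item[(I)] $\beta<1/2$ and $n(1-\rho)\to0$. Here
\[
\hat m_*(s)=s^{-\beta},\qquad F=m_**\ind_{(0,1)},\qquad \Xi_\ell(r)=\frac{2\Lambda(r\ell)}{\sigma^2n^2}.
\]
\item[(II)] $\beta>1/2$ and $n(1-\rho)=1$. Here
\[
\hat m_*(s)=\frac1{1+s^\beta},\qquad F=m_*,\qquad \Xi_\ell(r)=\frac{2\ell\,\Lambda(r)}{\sigma^2n^2}.
\]
\end{itemize}

\begin{prop}\label{scal}
In both cases and for every $\theta>0$, the equation
\begin{equation}\label{ric}
Y=\theta F-m_**Y^2
\end{equation}
has exactly one solution $Y_\theta$ with $0\le Y_\theta\le\theta F$, up to null sets. Put
\[
\kappa=\min\{2\beta,1\},\qquad \Phi(\theta)=1-\|Y_\theta\|^2/\theta .
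\]
Then \eqref{VPhi} defines a variable $V_\beta$ with $0<\Ev V_\beta<\infty$, and $\Xi_\ell(r)\Rightarrow r^\kappa V_\beta$ for each $r>0$.
\end{prop}

\begin{proof}
\emph{Step 1: the renewal density.} Let $m_\ell(a)=\frac\ell nm(\ell a)$. By \eqref{mhat}, $\hat m_\ell(s)=\hat m(s/\ell)/n\to\hat m_*(s)$. The functions $m_\ell$ are monotone, so the continuity theorem for Laplace transforms gives $m_\ell\to m_*$ almost everywhere.

Fix a small $\varepsilon>0$. For $a\ge1/\ell$ use \eqref{mbound} and Potter's bounds \cite[Theorem 1.5.6]{BGT}. For $a<1/\ell$ use $m_\ell\le\ell/n\le C\ell^{1-\beta+\varepsilon}$. We find, for all $\ell\ge1$ and $\rho\in[1/2,1]$,
\begin{equation}\label{potter}
m_\ell(a)\le Ca^{\beta-1}\max\{a^\varepsilon,a^{-\varepsilon}\}.
\end{equation}
In case (II), \eqref{mbound} also gives $m_\ell(a)\le2e/a$. Let $(\nu,\nu')=(1,\infty)$ in case (I) and $(\nu,\nu')=(2,2)$ in case (II). By dominated convergence, $m_\ell\to m_*$ in $L^\nu(0,1)$ and in $L^2(1,\infty)$. In particular,
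\begin{equation}\label{Basym}
B\sim\frac{n^2}\ell\,\|m_*\|^2\to\infty\qquad\text{in case (II).}
\end{equation}
Splitting the integral in \eqref{mean} at $a=t$ gives $H(t)\le M(t)+M(t)^2+t\int_t^\infty m^2$. So \eqref{potter} with $\ell=t$ yields
\begin{equation}\label{Hbound}
H(t)\le C\,u(1/t)^{-2}\qquad\text{for }\beta<1/2,\ t\ge1,\ 1/2\le\rho\le1.
\end{equation}
Thus $\Ev\Xi_\ell(r)$ is bounded in both cases. By \eqref{star}, replacing $\Lambda$ by $\Lambda^*$ changes $\Xi_\ell(r)$ by $o(1)$ in $L^1$, and we make this replacement.

\emph{Step 2: the equation.} Apply Lemma \ref{nonlin} with $t=\ell$ in case (I), with a fixed $t$ in case (II), and with any
\begin{equation}\label{lambda}
\lambda\sim\frac{2\theta\ell}{\sigma^2n^2t}.
\end{equation}
Then $\lambda\to0$, and $\sup y\le\lambda M(t)\to0$. Put
\[
Y^{(\ell)}(a)=\tfrac12\sigma^2n\,y(\ell a),\qquad F_\ell=\frac\ell t\,m_\ell*\ind_{(0,t/\ell)}.
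\]
By \eqref{psi}, equation \eqref{volt} becomes
\begin{equation}\label{approx}
Y^{(\ell)}=(1+o(1))\,\theta F_\ell-(1+o(1))\,m_\ell*(Y^{(\ell)})^2,
\end{equation}
with errors uniform in $a$. In particular $0\le Y^{(\ell)}\le(1+o(1))\theta F_\ell$.

Fix $a_0>0$ and write $|\cdot|_\nu$ for the norm of $L^\nu(0,a_0)$. By Step 1, $|F_\ell-F|_{\nu'}\to0$, so $|Y^{(\ell)}|_{\nu'}$ is bounded. The inequalities of Young and H\"older give
\[
|f_1*(f_2f_3)|_{\nu'}\le|f_1|_\nu\,|f_2|_{\nu'}\,|f_3|_{\nu'}.
\]
Hence $Y^{(\ell)}$ satisfies \eqref{ric} up to an error that tends to $0$ in $L^{\nu'}(0,a_0)$. The same inequality shows that for any $Y,\tilde Y$ and $w>0$,
\[
\big|e^{-wa}\big(m_**(Y^2-\tilde Y^2)\big)\big|_{\nu'}\le|e^{-wa}m_*|_\nu\;|Y+\tilde Y|_{\nu'}\;|e^{-wa}(Y-\tilde Y)|_{\nu'}.
\]
On a given bounded set of functions, the product of the first two factors is at most $1/2$ when $w$ is large. It follows that $(Y^{(\ell)})$ is a Cauchy sequence in $L^{\nu'}(0,a_0)$, and that its limit is the only solution of \eqref{ric} on $(0,a_0)$ between $0$ and $\theta F$.

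For $a\ge2$ and large $\ell$ we have $F_\ell(a)\le m_\ell(a-1)$, so the $L^2$ tails of $Y^{(\ell)}$ are uniformly small. Therefore $\|Y^{(\ell)}\|\to\|Y_\theta\|$, and \eqref{key} gives
\begin{equation}\label{avg}
\frac1t\int_0^t\Ev e^{-\lambda\Lambda^*(s)}ds=1+o(1)-\frac{1+o(1)}\theta\,\|Y^{(\ell)}\|^2\to\Phi(\theta).
\end{equation}

\emph{Step 3: conclusion.} In case (I) apply \eqref{avg} with $r\ell$ in place of $\ell$ and with $\lambda=2\theta/(\sigma^2n^2)$. As $1/u(1/(r\ell))\sim r^\beta n$, condition \eqref{lambda} holds with $\theta r^{2\beta}$ in place of $\theta$. In case (II) apply it with $t=r$ and with $\theta r$ in place of $\theta$. In both cases we obtain the hypothesis of Lemma \ref{diff}. Finally, $Y=0$ does not solve \eqref{ric}, so $\Phi<1$ and $V_\beta$ is not identically zero.
\end{proof}

\subsection{Scaling at the threshold}

\begin{prop}\label{crit}
Let $\beta=1/2$ and suppose that \eqref{test} fails. Then for every $r>0$ we have $2\Lambda(r)/(\sigma^2B)\Rightarrow rV$ as $\rho\uparrow1$, where $\Ev e^{-\theta V}=(1+\theta)^{-2}$.
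\end{prop}

\begin{proof}
We know that $B\to\infty$. First we show that
\begin{equation}\label{noscale}
\sup_{a>0}M(a)^2/a=o(B).
\end{equation}
Define $s_\rho$ by $u(s_\rho)=1-\rho$, and let $s=\max\{1/a,s_\rho\}$. By \eqref{mbound}, $M(a)^2/a\le4e^2s/u(s)^2$. Given $A>1$, regular variation with index $1/2$ provides $s_0\in(0,1/A)$ such that
\[
b(\rho)\ge\frac14\int_s^{As}\frac{dx}{u(x)^2}\ge\frac{\ln A}8\,\frac s{u(s)^2}\qquad\text{if }s\le s_0.
\]
Let $\rho$ be so close to $1$ that $s_\rho\le s_0$. Then $M(a)^2/a\le CB/\ln A$ for $a\ge1/s_0$, while $M(a)^2/a\le1/s_0$ for smaller $a$. This proves \eqref{noscale}.

Fix $t,\theta>0$ and apply Lemma \ref{nonlin} with $\lambda=2\theta/(\sigma^2Bt)$. By \eqref{ybound}, $y\le C\lambda m$, so $\sup y\to0$. Put
\[
\Delta(a)=1-\frac1{\lambda t}\int_0^a\psi(y).
\]
By \eqref{key}, $0\le\Delta\le1$. Equation \eqref{volt} reads $y=\lambda t\,m\Delta+y_1-y_2$, where
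\[
y_1=m*\big(\mu\ind_{(0,t)}\varphi(1-y)\big)-\lambda tm,\qquad
y_2(a)=\int_0^a\big(m(a-s)-m(a)\big)\psi(y(s))\,ds .
\]
Extended by zero, $m$ takes values in $[0,1]$ and has total variation at most $2$. So $\|m(\cdot-s)-m\|^2\le2s$, and hence $\|y_1\|=o(\lambda\sqrt B)$.

To bound $y_2$ we use $\psi(y)\le C\lambda^2m^2$ and $sm(s)\le M(s)$. The range $s>a/2$ contributes at most $C\lambda^2m(a/2)^2M(a)$. For $s\le a/2$, convexity gives $m(a-s)-m(a)\le4s\,m(a/4)/a$, and $\int_0^asm(s)^2ds\le M(a)^2/2$. Altogether
\[
0\le y_2(a)\le C\lambda^2m(a/4)\,M(a)^2/a,
\]
so $\|y_2\|=o(\lambda\sqrt B)$ by \eqref{noscale}. Inserting these estimates and \eqref{psi} into the definition of $\Delta$, we get
\[
\Delta(a)=1-\frac\theta B\int_0^am^2\Delta^2+o(1)\qquad\text{uniformly in }a .
\]
In the variable $w=B^{-1}\int_0^am^2\in[0,1)$ this says $\Delta(w)=1-\theta\int_0^w\Delta^2+o(1)$. By Gronwall's lemma, $\Delta$ converges uniformly to $1/(1+\theta w)$. Letting $w\to1$ and using \eqref{key}, we obtain
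\[
\frac1t\int_0^t\Ev e^{-\lambda\Lambda^*(s)}ds\to\frac1{1+\theta}.
\]
Now apply Lemma \ref{diff} to $2\Lambda^*(r)/(\sigma^2B)$, with $\kappa=1$ and $\Phi(\theta)=1/(1+\theta)$, and use \eqref{star}.
\end{proof}

\subsection{The limit of the waiting time}

\begin{thm}\emph{[Heavy traffic limit.]}\label{heavy}
Suppose that Assumption \ref{RV} holds with $\beta>1/2$, or that it holds with $\beta=1/2$ and \eqref{test} fails. Then
\[
\frac{\tau_\rho}{\sigma^2B(\rho)}\Rightarrow Z_\beta T\qquad\text{as }\rho\uparrow1,
\]
where $Z_\beta$ is positive, has mean $1$, and is independent of $T$. The variable $Z_{1/2}$ has density $4ze^{-2z}$. For $\beta>1/2$ we have $Z_\beta=V_\beta/(2\|m_*\|^2)$. The variable $Z_1$ is exponential, while for $\beta<1$ we have $\Ev Z_\beta^2<2$, so $Z_\beta$ is not exponential.
\end{thm}

\begin{proof}
For $\beta>1/2$ define $\ell$ by $u(1/\ell)=1-\rho$, and use Proposition \ref{scal} and \eqref{Basym}. For $\beta=1/2$ use Proposition \ref{crit}. In both cases $\Lambda(r)/(\sigma^2B)\Rightarrow rZ_\beta$ for each $r$. Conditioning on $T$ in Lemma \ref{tree} gives the convergence, and Theorem \ref{order} shows that $Z_\beta>0$. The claims about $Z_{1/2}$ are immediate.

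For $\beta=1$ we have $m_*(a)=e^{-a}$, and \eqref{ric} becomes $Y'=-Y-Y^2$ with $Y(0)=\theta$. Hence $\|Y_\theta\|^2=\theta-\ln(1+\theta)$, and \eqref{VPhi} gives $\Ev e^{-\theta V_1}=1/(1+\theta)$.

For any $\beta>1/2$, iterating \eqref{ric} gives $Y_\theta=\theta m_*-\theta^2m_**m_*^2+O(\theta^3)$ in $L^2$ as $\theta\to0$. Therefore
\[
\Phi(\theta)=1-\theta\|m_*\|^2+2\theta^2I+O(\theta^3),\qquad I=\int m_*(s)^2\int m_*(a)m_*(a+s)\,da\,ds .
\]
Comparison with the second formula in \eqref{VPhi} yields $\Ev V_\beta=2\|m_*\|^2$ and $\Ev V_\beta^2=12I$. By the Cauchy--Schwarz inequality,
\[
I\le\|m_*\|\int m_*(s)^2\Big(\int_s^\infty m_*^2\Big)^{1/2}ds=\tfrac23\|m_*\|^4 .
\]
If $\beta<1$, then $m_*$ is unbounded at $0$, since $s\hat m_*(s)\to\infty$. Its translates are bounded, so they are not non-zero multiples of $m_*$, and the inequality is strict. Thus $\Ev Z_\beta^2<2$.
\end{proof}

\section{The $3/2$ law}

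\subsection{Regularly varying priorities}

\begin{thm}\emph{[Exact asymptotics.]}\label{tail}
Suppose that Assumption \ref{RV} holds with $\beta<1/2$. Let $k\to\infty$, and let $\rho=\rho(k)\le1$ satisfy $k(1-\rho)^2\to0$; the choice $\rho=1$ is allowed. Then
\[
\Pv(\tau_\rho>k)\sim C_\beta\,\sigma\,k^{-1/2},\qquad C_\beta=\frac{\Ev\sqrt{V_\beta/2}}{\Gamma(1-\beta)}\in(0,\infty).
\]
If $\xi$ is Poisson, then moreover
\[
\Pv(\tau_\rho=k)\sim\tfrac12C_\beta\,k^{-3/2}.
\]
\end{thm}

\begin{proof}
By Karamata's Tauberian theorem \cite[Corollary 8.1.7]{BGT}, $G(t)\sim u(1/t)/\Gamma(1-\beta)$ as $t\to\infty$. For $0<z<\sqrt k$ define $\ell_z$ by $G(\ell_z)=z/\sqrt k$. Since $G(T)$ is uniform on $(0,1)$,
\[
\sqrt k\,\Pv(\tau_\rho>k)=\sqrt k\,\Pv(\Lambda(T)\ge k)=\int_0^{\sqrt k}\Pv(\Lambda(\ell_z)\ge k)\,dz .
\]
For fixed $z$ and $\ell=\ell_z$ we have $n\sim\sqrt k/(z\Gamma(1-\beta))$, so we are in case (I). By Proposition \ref{scal} the integrand converges, for all but countably many $z$, to
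\[
\Pv\Big(\frac{\sigma\sqrt{V_\beta/2}}{\Gamma(1-\beta)}\ge z\Big).
\]
By \eqref{Hbound}, $\Ev\Lambda(t)\le CG(t)^{-2}$ for all $t>0$. So the integrand is at most $\min\{1,C/z^2\}$, and dominated convergence proves the first claim.

Now let $\xi$ be Poisson. Then $\sigma=1$, and $\Lambda$ has the same law as $\Lambda^*$. We claim that $k\mapsto\Pv(\tau_\rho>k)$ is convex for $k\ge1$. By monotone convergence it suffices to take $\rho<1$. Let $S_{(0)}<\dots<S_{(J)}$ be the ordered times of a cycle. For $x>0$ put $a_i=e^{-x(S_{(i)}-S_{(i-1)})}$ for $1\le i\le J$, and $a_i=0$ for all other integers $i$. By \eqref{palm},
\[
\Pv(\tau_\rho>k\mid X=x)=(1-\rho)\,\Ev d_k,\qquad d_k=\sum_{i\in\mathbb Z}a_{i+1}\cdots a_{i+k}.
\]
The claim follows from
\[
d_k-2d_{k+1}+d_{k+2}=\sum_{i\in\mathbb Z}(1-a_i)\,a_{i+1}\cdots a_{i+k}\,(1-a_{i+k+1})\ge0 .
\]
Thus $\Pv(\tau_\rho=j)$ is non-increasing for $j\ge2$. Its value at $k$ lies between its averages over $(k,(1+\varepsilon)k]$ and over $((1-\varepsilon)k,k]$. The first claim gives the asymptotics of these averages, and we let $\varepsilon\to0$.
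\end{proof}

\subsection{Arbitrary priorities}
We now drop Assumption \ref{RV}.

\begin{thm}\emph{[No other exponent.]}\label{rigid}
Let $R$ be any distribution satisfying \eqref{test}. Then
\[
\liminf_{k\to\infty}\frac{\Ev\min\{\tau_1,k\}}{\sqrt k}>0,\qquad
\liminf_{k\to\infty}\frac{\Ev\min\{\tau_1,k\}}{\sqrt k\,\ln k}<\infty .
\]
Consequently, if $\Pv(\tau_1=k)=k^{-\alpha+o(1)}$, or if $\Pv(\tau_1>k)=k^{1-\alpha+o(1)}$, then $\alpha=3/2$.
\end{thm}

\begin{proof}
Let $\rho<1$. At the end of a step, count the tasks on the list that were admitted in the last $k$ steps. A task with waiting time $\tau$ is counted $\min\{\tau,k\}$ times, so the stationary mean of the count is $\rho\,\Ev\min\{\tau_\rho,k\}$. The count is at least the number of admissions in these steps minus $k$. Letting $\rho\uparrow1$, we get
\[
\Ev\min\{\tau_1,k\}\ge\Ev(\xi_1+\dots+\xi_k-k)^+,
\]
where the $\xi_i$ are independent copies of $\xi$. The central limit theorem gives the first claim.

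For the second claim let $\rho=1$, and let $U=1+M$ be the renewal function. By \eqref{test} and \eqref{mbound}, $m\in L^2$. So $h$ is finite, continuous and non-increasing, and it tends to $0$. From \eqref{mean} we have $H\ge M+M^2/2$, that is,
\begin{equation}\label{UH}
U^2\le1+2H .
\end{equation}
In particular $H(t)\to\infty$. The renewal identity $G+m*G=1$, evaluated at $t$ and integrated over $(0,2t)$, gives
\begin{equation}\label{GU}
G(t)\le\frac1{U(t)},\qquad\int_0^tG\le\frac{2t}{U(t)} .
\end{equation}
For $s\le t$, splitting the integral in \eqref{mean} at $a=t$ gives
\begin{equation}\label{hh}
h(s)-h(t)\le m(s)U(t)+m(t)\int_t^\infty\big(m(a+s)-m(a+t)\big)da\le2m(s)U(t).
\end{equation}

We claim that
\begin{equation}\label{good}
H(t)\le U(t)^2\big(\ln H(t)\big)^2\qquad\text{for some arbitrarily large }t.
\end{equation}
Integrating \eqref{hh} in $s$ gives $H(t)-th(t)\le2U(t)^2$. If \eqref{good} were false, then for all large $t$,
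\[
-t\,\frac d{dt}\ln\frac{H(t)}t=1-\frac{th(t)}{H(t)}\le\frac2{(\ln H(t))^2}.
\]
The right side tends to $0$, so $H(t)\ge\sqrt t$ eventually. But then the right side is at most $8/(\ln t)^2$, which is integrable at infinity against $dt/t$. Hence $H(t)/t$ stays bounded away from $0$. This contradicts $h\to0$ and proves \eqref{good}.

Take a large $t$ satisfying \eqref{good}, and put $k=\lfloor\sigma^2H(t)\rfloor$. By Jensen's inequality, conditionally on $T$,
\[
\Ev\min\{\tau_1,k\}\le1+\sigma^2\,\Ev\min\{H(T),H(t)\}=1+\sigma^2\int_0^thG .
\]
By \eqref{hh}, \eqref{GU} and $th(t)\le H(t)$,
\[
\int_0^thG\le h(t)\int_0^tG+2U(t)\int_0^t\frac mU\le\frac{2H(t)}{U(t)}+2U(t)\ln U(t).
\]
By \eqref{good} and \eqref{UH}, both terms are at most $C\sqrt k\ln k$. This proves the second claim.

Under either power law hypothesis, $\Ev\min\{\tau_1,k\}=k^{\max\{2-\alpha,0\}+o(1)}$. The two claims then force $\alpha=3/2$.
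\end{proof}

\subsection{Examples}
In Example \ref{ex} we have $u(s)=\int_0^1\frac s{s+x^\gamma}\,dx$. As $s\to0$,
\[
u(s)\sim\begin{cases}s/(1-\gamma)&\text{if }\gamma<1,\\ s\ln(1/s)&\text{if }\gamma=1,\\ \frac{\pi/\gamma}{\sin(\pi/\gamma)}\,s^{1/\gamma}&\text{if }\gamma>1.\end{cases}
\]
So $\beta=\min\{1,1/\gamma\}$, and \eqref{test} holds if and only if $\gamma>2$. The second column of the table is the order of $b(\rho)$, and the limit laws come from Theorems \ref{order} and \ref{heavy}. The exponent for $\gamma>2$ is given by Theorem \ref{tail}. For $\gamma\le2$, note that $t^{1/\gamma}G(t)=\int_0^{t^{1/\gamma}}e^{-x^\gamma}dx$ increases to $\Gamma(1+1/\gamma)$. By monotone convergence,
\[
\Pv(Z_\beta T>t)\sim\Gamma(1+1/\gamma)\,\Ev\big(Z_\beta^{1/\gamma}\big)\,t^{-1/\gamma}.
\]
The moment is finite, because $Z_\beta$ has mean $1$ and is exponential when $\gamma\le1$.

In the example of \cite{KSV}, $R$ is uniform on $[c,1]$, so that
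\[
q(z)=1-\frac z{1-c}\ln\frac{1+z}{c+z}.
\]
By Theorem \ref{dual}, the stationary density of the priority of the old task on $[c,1]$ is $r_1(x)=f(x)/(1-c)$, with $f$ given by \eqref{closed} and $\rho=2p/(1+p)$. This holds for all $0<p<1$ and $0\le c<1$.

\section{Summary}
We studied a list of variable length with proportional selection, i.i.d.\ arrivals of finite positive variance, and i.i.d.\ priorities in $(0,1]$. For every priority distribution we determined the order of the waiting time near the critical load, and identified it with the mean priority of the old task in the two-task model divided by $1-p$. The waiting time has a finite limit exactly when \eqref{test} holds, and this limit can have no exponent other than $3/2$. When $u$ is regularly varying with index in $(0,1/2)$ we found the exact asymptotics of the tail and, for Poisson arrivals, of the individual probabilities. For indices in $[1/2,1]$ with \eqref{test} failing, we found the heavy traffic limit laws, whose random factor ranges from a gamma variable of shape $2$ to Kingman's exponential one. Arrivals of infinite variance and protocols that are not proportional are not covered by these results.

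\end{document}
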